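# Replacing the Trusted Server in Private Federated Learning Requires Oblivious Transfer

Claude

*Autonomous unpublished manuscript*

## Abstract

In private federated convex optimization with $M$ machines, distrusting the server multiplies the privacy term of the excess loss by $\sqrt M$. General secure computation, which rests on oblivious transfer (OT), removes this factor. We prove that OT is also necessary. For any fixed $M$, an efficient computationally private protocol that beats the untrusted-server rate by more than an absolute constant implies infinitely-often OT. This holds even when private channels, secure aggregation and a trusted shuffler are free. It extends, with a tight rate, to any number of machines of which a fixed fraction do not collude. When each machine holds one bit, the threshold is exact: any constant improvement over randomized response, on any task, implies infinitely-often OT.

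## 1. Introduction

Federated Learning (FL) lets machines train a joint model through a server, and Differential Privacy (DP) limits what this reveals about any one sample. The cost of DP depends on who is trusted. Suppose that $M$ machines hold $n$ samples each, the dimension is $d$, and the privacy level is $\rho$. For Stochastic Convex Optimization (SCO) with smooth losses, the DP-$\mu^2$ algorithm of Reshef and Levy (2024) attains, in one pass and for $M\le n$, the rates

$$
\underbrace{\frac1{\sqrt{nM}}+\frac{\sqrt d}{\rho nM}}_{\text{trusted server}}
\qquad\text{and}\qquad
\underbrace{\frac1{\sqrt{nM}}+\frac{\sqrt d}{\rho n\sqrt M}}_{\text{untrusted server}} .
$$

Reshef and Levy ask whether a trusted shuffler can take the place of the trusted server. We study the general question: what is needed to do better than the second rate?

The known lower bound (Lowy and Razaviyayn, 2023) does not answer this, because it concerns adversaries with unlimited computing power. Against efficient adversaries, the machines can emulate the trusted server by secure computation, using OT (Goldreich et al., 1987; Dwork et al., 2006). FL systems usually rely on lighter tools, such as secure aggregation from key agreement (Bonawitz et al., 2017), and key agreement does not give OT in a black-box way (Gertner et al., 2000). One might therefore hope that some assumption weaker than OT gives an intermediate rate. We show that none does.

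Let $h$ be the number of machines guaranteed not to collude with the server, so that $h=1$ is the untrusted-server setting. We write io-OT for OT that works for infinitely many values of the security parameter. Our contributions are as follows.

- **Untrusted Server.** Suppose that io-OT does not exist and $M/h$ is bounded. Then every efficient computationally private protocol has worst-case excess loss $\Omega\big(\min\{1,\sqrt d/(\rho n\sqrt{hM})\}\big)$, with an absolute constant (Theorem 5.2). DP-$\mu^2$ with secure aggregation matches this term.
- **An Exact Threshold.** If io-OT does not exist, every computationally private protocol on $M$ private bits is, up to vanishing error, a post-processing of randomized response (Theorem 5.3).
- **Trusted Server.** If $M/h\to\infty$, coming within any constant factor of the trusted-server privacy term implies io-OT, provided that this term vanishes. In an idealized model, "constant" cannot be replaced by any growing function (Proposition 6.3).

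All the lower bounds come from one structural result (Theorem 4.1). Without io-OT, a party can itself compute the other side's best efficient estimate of any of its secrets.

**Remark.** For the question of Reshef and Levy, a shuffler recovers the trusted-server rate when a constant fraction of the machines do not collude. Without io-OT, its loss of $\sqrt{M/h}$ is unavoidable. The OT that we obtain is non-uniform and holds infinitely often, and our bound is tight only for bounded $M/h$. This covers a fixed set of silos, as well as many devices with a fixed honest fraction.

### Related Work

**FL with DP guarantees.** Rates without a trusted server were established by Lowy and Razaviyayn (2023), Gao et al. (2024) and Reshef and Levy (2024). Cheu et al. (2022) treat the shuffle model. For sums, lower bounds go back to Beimel et al. (2008) and Chan et al. (2012). Ghazi et al. (2025) extend them to partial trust by grouping parties, as we also do. Kairouz et al. (2015) prove that randomized response is optimal for every task on private bits. These lower bounds all assume statistical privacy.

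**Assumptions behind computational DP.** Computational DP was defined by Mironov et al. (2009) and separated from statistical DP by McGregor et al. (2010). For two-party Boolean functions, improved accuracy needs one-way functions (Goyal et al., 2013), and optimal accuracy does not follow from key agreement in a black-box way (Khurana et al., 2014). OT is known to be necessary for two-party XOR (Goyal et al., 2016; Haitner et al., 2019) and for two-party inner products with error $O(n^{1/6})$ (Haitner et al., 2025). Those reductions give standard OT, but they exploit a large two-party accuracy gap. Averaging has no such gap, since two parties lose only a factor $\sqrt2$ by adding noise locally. We know of no earlier result showing that OT is necessary for sums or for convex learning.

**Techniques.** Running near-optimal efficient predictors inside a protocol is an idea of Haitner et al. (2018), who use it to obtain infinitely-often key agreement. That nontrivial noisy correlations give OT is classical in the information-theoretic setting (Kilian, 2000; Crépeau et al., 2004). Our hard instance uses fingerprinting (Dwork et al., 2015; Bun et al., 2017) and padding (Bassily et al., 2014).

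## 2. Preliminaries

### 2.1 Convex Loss Minimization

Let $\mathcal K\subset\mathbb R^d$ be convex with diameter $D$. Each loss $f(\cdot;z)$ is convex, $G$-Lipschitz and $L$-smooth. Machine $i$ holds $n$ independent samples from $\mathcal D_i$. The objective and the excess loss are

$$
f(x)=\frac1M\sum_{i=1}^M\mathbb E_{z\sim\mathcal D_i}f(x;z),\qquad \mathcal R(\hat x)=\mathbb Ef(\hat x)-\min_{\mathcal K}f .
$$

### 2.2 Federated Learning

The security parameter is $\kappa$. The quantities $M,n,d,h,1/\rho$ are polynomially bounded in $\kappa$ and may be constant. *Efficient* means computable by circuits of polynomial size.

Parties follow the protocol, which may have polynomially many rounds, and the server outputs $\hat x\in\mathcal K$. They may use private channels and broadcast. They may also use an ideal shuffler and an ideal aggregator, which give the server the multiset or the modular sum of the submitted messages.

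The *view* $V_N$ of a set $N$ of parties consists of their inputs, coins and received messages. For a set $H$ of machines, $\bar H$ denotes the server together with all other machines.

**Lemma 2.1.** *Two parties with an ordinary channel can emulate the protocol, Alice playing $H$ and Bob playing $\bar H$. Their views contain, and are efficiently computable from, $V_H$ and $V_{\bar H}$ respectively.*

*Proof.* At each call to the shuffler or aggregator, Alice sends the multiset or sum of her machines' messages. The set $\bar H$ could obtain this by removing its own contributions from the server's result. Other messages are forwarded as they are. ∎

### 2.3 Differential Privacy

A mechanism is $(\alpha,\epsilon)$-RDP if its output laws on neighboring datasets have Rényi divergence $\mathbb D_\alpha$ at most $\epsilon$ (Mironov, 2017). Datasets $\mathscr S,\mathscr S'$ are *$H$-neighbors* if they differ in one sample held in $H$. We allow either standard form of computational privacy.

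**Definition 2.2.** A protocol is *$(\rho,h)$-private* if one of the following holds for every sequence of sets $H$ with $|H|\ge h$.

- **(a)** For every sequence of datasets, $V_{\bar H}(\mathscr S)$ is computationally indistinguishable from $\mathcal M(\mathscr S)$. Here $\mathcal M$ is a mechanism that is $(\alpha,\alpha\rho^2/2)$-RDP on $H$-neighbors for all $\alpha>1$.
- **(b)** There is $\delta=o(1/(nM))$ such that every efficient test $\mathsf T$ and every sequence of $H$-neighbors satisfy
$$\mathbb P[\mathsf T(V_{\bar H}(\mathscr S))=1]\le e^\rho\,\mathbb P[\mathsf T(V_{\bar H}(\mathscr S'))=1]+\delta+\mathrm{negl}(\kappa).$$

**Lemma 2.3.** *Let a protocol be $(\rho,h)$-private, with $\rho\le1$ and $|H|\ge h$. For every polynomial size bound there is $\delta'=o(1/(nM))$ with the following property. If $\phi$ has at most that size, $|\phi|\le C$, and $V,V'$ are the views of $\bar H$ on $H$-neighbors, then*

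$$\mathbb E\phi(V)\le\mathbb E\phi(V')+2\rho\sqrt{\mathbb E\phi(V')^2}+C\delta'.$$

The proof is in Appendix A.1.

### 2.4 Oblivious Transfer

In semi-honest OT, Alice holds bits $v_0,v_1$ and Bob holds $c\in\{0,1\}$. Bob learns $v_c$ except with negligible probability. Alice's view computationally hides $c$, and Bob's hides $v_{1-c}$. An *io-OT* is an efficient protocol with these properties on an infinite set of $\kappa$.

**Theorem 2.4** (Wullschleger, 2007). *There is an absolute constant $\eta_0>0$ for which the following holds. Suppose that an efficient protocol without inputs gives Alice $(v_0,v_1)$ and Bob $(c,y)$. Suppose also that, along an infinite set $\mathcal I$, every efficient $\mathsf T$ satisfies*

$$
\limsup\mathbb P[y\ne v_c]\le\eta_0,\qquad
\limsup\mathbb P[\mathsf T(V_A)=c]\le\tfrac12+\eta_0,\qquad
\limsup\mathbb P[\mathsf T(V_B)=v_{1-c}]\le\tfrac12+\eta_0 .
$$

*Then io-OT exists.*

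Wullschleger's predictors are also told whether $y=v_c$, which raises their success probability by at most $\mathbb P[y\neq v_c]$. His reduction is black-box and keeps $\kappa$ fixed, so it applies to circuits and along $\mathcal I$.

## 3. Our Proof Mechanisms

We use two mechanisms. The first turns efficient prediction into conditional expectation. The second extracts OT from conditional expectations that do not commute.

### 3.1 The Limit Experiment

An *experiment* is an efficient protocol without inputs whose parties are divided into a fixed number of blocks. The server forms one block. A *coalition* is a union of blocks. A *statistic* of a coalition $N$ is an efficient deterministic function of $V_N$, with values in a finite set of rational vectors that does not depend on $\kappa$.

**Lemma 3.1.** *Take an experiment, an infinite set of security parameters, and countably many statistics. There are an infinite subset $\mathcal I$, countable families $\mathcal C_N$ of statistics that include the given ones, and a probability space carrying a copy of each member, with the following properties. Write $\mathcal F_N$ for the $\sigma$-algebra generated by $\mathcal C_N$ in that space.*

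1. *The joint law of any finitely many members converges along $\mathcal I$ to the law of their copies.*
2. *Each $\mathcal C_N$ is closed under rational-valued functions of finitely many members, and $\mathcal C_N\subseteq\mathcal C_{N'}$ for $N\subseteq N'$. In particular, the scalar members of $\mathcal C_N$ are dense in $L^2(\mathcal F_N)$.*
3. *Let $A,B$ be complementary coalitions. Let $\vec a,\vec b$ be the values of $a\in\mathcal C_A$ and $b\in\mathcal C_B$ in a fixed number $k$ of independent runs. For every Boolean function $\Phi$, and every efficient binary guess $\mathsf T$ computed from $A$'s views in these runs,*
$$
\limsup_{\kappa\in\mathcal I}\ \mathbb E\,\Phi(\vec a,\vec b,\mathsf T)\le\mathbb E\max_e\mathbb E\big[\Phi(\vec a,\vec b,e)\mid\mathcal F_A^{\otimes k}\big].
$$

We call this space the *limit experiment*. The proof is in Appendix A.2.

Bounded real variables also pass to the limit. Suppose that, for every $\zeta>0$, such a variable is within $\zeta$ of a member of $\mathcal C_N$ except with probability $o(1)$. The copies of these members converge uniformly to an $\mathcal F_N$-measurable variable, which we denote by the same symbol. Expectations of finite products then converge.

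### 3.2 Gaussian Extraction

**Lemma 3.2.** *In a limit experiment, let $A,B$ be complementary. Suppose that $\mathbb E[u\mid\mathcal F_B]\notin L^2(\mathcal F_A)$ for some $u\in L^2(\mathcal F_A)$. Then for every $\eta\in(0,1]$ there are $a\in\mathcal C_A$, $b\in\mathcal C_B$, a number $k$ of independent copies, and labels*

$$
\ell_A(\vec a)\in\{\pm1\}^2\cup\{\bot\},\qquad \ell_B(\vec b)\in(\{0,1\}\times\{\pm1\})\cup\{\bot\}
$$

*with the following property. The event $E$ that neither label is $\bot$ has probability $q>0$. Writing the labels on $E$ as $(v_0,v_1)$ and $(c,y)$, we have $\mathbb P[E,\ y\ne v_c]\le\eta q$ and*

$$
\mathbb E\max_e\mathbb P[E,\ c=e\mid\mathcal F_A^{\otimes k}]\le(\tfrac12+\eta)q,\qquad
\mathbb E\max_e\mathbb P[E,\ v_{1-c}=e\mid\mathcal F_B^{\otimes k}]\le(\tfrac12+\eta)q .
$$

The full proof is in Appendix A.3.

*Proof Sketch.* The spectral theorem gives each side a variable whose best estimate by the other side is nearly $r$ times the other side's variable, for some $r\in(0,1)$. Sums of many copies behave like $r$-correlated Gaussians about which neither side knows anything further. Keeping only outcomes near four chosen points on each side leaves a distribution nearly proportional to $e^{\lambda yv_c}$. For large $\lambda$, this is an OT correlation. ∎

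## 4. Protocols in a World Without OT

**Theorem 4.1.** *Suppose that io-OT does not exist. In every limit experiment, for all complementary $A,B$ and all $u\in L^2(\mathcal F_A)$,*

$$\mathbb E[u\mid\mathcal F_B]\in L^2(\mathcal F_A).$$

*Proof.* Otherwise, apply Lemma 3.2 with $\eta=\eta_0$, and let Alice and Bob play $A$ and $B$ as in Lemma 2.1. In one *trial*, they run the experiment $k$ times, compute their labels, and announce only whether each label is $\bot$. They output the labels of the first trial in which $E$ occurs, giving up after $\kappa$ trials.

This protocol is efficient, because the labels are fixed finite tables applied to efficient statistics. Along $\mathcal I$ we have $\mathbb P[E]\to q>0$, so giving up has negligible probability. The discarded trials are independent of the accepted one and can be fixed as advice to an adversary. Hence it suffices to consider an adversary that sees one trial, conditioned on $E$.

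Apply Lemma 3.1(3), with $\Phi$ indicating that $E$ occurs and the guess is right. By Lemma 3.2, each of the two conditional guessing probabilities has limit superior at most $\frac12+\eta_0$. By Lemma 3.1(1), the limiting error is at most $\eta_0$. Theorem 2.4 now gives io-OT, a contradiction. ∎

Applying this to each block gives a computational substitute for the product structure of transcripts.

**Corollary 4.2.** *Suppose that io-OT does not exist. In a limit experiment with machine blocks $H_1,\dots,H_m$, let $X_i$ be bounded and $\mathcal F_{H_i}$-measurable, and put $\hat X_i=\mathbb E[X_i\mid\mathcal F_{\bar H_i}]$. For every bounded $\mathcal F_{\mathrm{server}}$-measurable $Y$ and every $I\subseteq[m]$,*

$$\mathbb E\Big[Y\prod_{i\in I}X_i\Big]=\mathbb E\Big[Y\prod_{i\in I}\hat X_i\Big].$$

*Proof.* Replace the factors one at a time. By Theorem 4.1, each $\hat X_{i'}$ is $\mathcal F_{H_{i'}}$-measurable. Thus, when we reach $X_i$, all other factors are $\mathcal F_{\bar H_i}$-measurable. ∎

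## 5. Untrusted Server

After rescaling, take $\mathcal K$ to be the unit ball and

$$f(x;z)=-\langle x,z\rangle/\sqrt d,\qquad z\in\{0\}\cup\{\pm1\}^d,$$

so that $G=1$, $D=2$ and $L=0$. We assume that $d$ is a power of two. Discarding coordinates to arrange this costs at most a factor $\sqrt2$.

Fix an integer $m\le M/h$. Divide the machines into blocks $H_1,\dots,H_m$ with $h\le|H_i|\le2M/m$, and put $\lambda_i=|H_i|/M$. Let

$$p=\frac1{200}\min\Big\{1,\frac{\sqrt{md}}{\rho nM}\Big\}.$$

The experiment is as follows.

1. The server draws $\theta$ uniformly from $[-1,1]^d$ and $j$ uniformly from $[d]$, and announces both.
2. Block $i$ privately draws $\tau_i\in[-1,1]^d$ with independent coordinates. Coordinate $l$ has density $(1+\theta_lt)/2$.
3. Each sample of block $i$ is independently $0$ with probability $1-p$. Otherwise it has independent sign coordinates with mean $\tau_i$.
4. The parties run the learning protocol, which receives only the samples.

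Define

$$
\psi_{i,l}=\frac{(1-\theta_l^2)\,\tau_{i,l}}{6(1+\theta_l\tau_{i,l})}+\lambda_i\Big(\tau_{i,l}-\frac{\theta_l}3\Big),\qquad \Psi_i=\psi_{i,j}.
$$

Then $|\Psi_i|\le\frac13+\frac43\le2$, and block $i$ knows $\Psi_i$. Given $(\theta,j)$, the variables $\Psi_1,\dots,\Psi_m$ are independent with mean zero.

### 5.1 Privacy Constraints

**Lemma 5.1.** *If the protocol is $(\rho,h)$-private with $\rho\le1$, every scalar statistic $g$ of $\bar H_i$ satisfies*

$$\mathbb E[g\Psi_i]\le\frac{0.08}{\sqrt m}\sqrt{\mathbb Eg^2}+o(1).$$

The proof is in Appendix B.1.

### 5.2 Excess Loss Lower Bound

**Theorem 5.2.** *Suppose that io-OT does not exist, and fix $m\ge1$. Consider any efficient $(\rho,h)$-private protocol for these linear losses, with $\rho\le1$. For all sufficiently large $\kappa$ with $mh\le M$, there are distributions $\mathcal D_1,\dots,\mathcal D_M$ for which*

$$\mathcal R(\hat x)\ge10^{-4}\,GD\,\min\Big\{1,\frac{\sqrt{md}}{\rho nM}\Big\}.$$

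For fixed $M$, taking $h=1$ and $m=M$ gives the untrusted-server privacy term. If $M/h\to\infty$, the theorem applies with every fixed $m$. The full proof is in Appendix B.2.

*Proof Sketch.* An accurate output has constant correlation with $\sum_i\Psi_i$. The server belongs to every $\bar H_i$, so the output has the same correlation with the sum of the estimates $\hat\Psi_i$. Privacy bounds each estimate by $0.08/\sqrt m$ in $L^2$. Without io-OT the estimates are orthogonal, so their sum is too small. ∎

### 5.3 Optimality of Randomized Response

For $x\in\{\pm1\}^M$, let $\mathrm{RR}_\epsilon(x)$ flip each bit independently with probability $1/(1+e^\epsilon)$.

**Theorem 5.3.** *Suppose that io-OT does not exist. Fix $M$, $\epsilon>0$ and a finite output set. Let each machine hold one bit, and let an efficient protocol with output $Y_\kappa(x)$ satisfy Definition 2.2(b) with $\rho=\epsilon$ and $h=1$. Then there are randomized maps $\Lambda_\kappa$ such that*

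$$\max_x\ d_{\mathrm{TV}}\big(Y_\kappa(x),\ \Lambda_\kappa(\mathrm{RR}_\epsilon(x))\big)\longrightarrow0 .$$

The proof is in Appendix B.3. For example, consider counting $M$ uniform $\{0,1\}$-valued bits. Any mean squared error that stays a constant below $Me^\epsilon/(1+e^\epsilon)^2$ implies io-OT.

## 6. Trusted Server

We now compare Theorem 5.2 with what is achievable. The next statement combines known tools, as explained in Appendix C.1.

**Proposition 6.1.** *Suppose that gradients and projections are efficiently computable, and put $S=G+2LD$. Up to negligible rounding error, a one-pass $(\rho,h)$-private protocol achieves*

$$\mathcal R(\hat x)\le4SD\Big(\frac1n+\frac1{\sqrt{nM}}+\frac{2\sqrt d}{\rho n\sqrt{hM}}\Big)$$

*using the aggregator or the shuffler, with no computational assumption. Given OT, $\sqrt{hM}$ can be replaced by $M$.*

Together with the non-private lower bound $\Omega(GD/\sqrt{nM})$ (Nemirovski and Yudin, 1983), this leaves exactly two possibilities.

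**Corollary 6.2.** *Let $M/h$ be bounded, $M\le n$, $\rho\le1$ and $L\le G/D$. If io-OT does not exist, the optimal worst-case excess loss of efficient $(\rho,h)$-private protocols, as $\kappa\to\infty$, is*

$$\Theta\Big(GD\min\Big\{1,\ \frac1{\sqrt{nM}}+\frac{\sqrt d}{\rho n\sqrt{hM}}\Big\}\Big),$$

*with absolute constants. If io-OT exists, the trusted-server rate is attained for infinitely many $\kappa$.*

For the lower bound, apply Theorem 5.2 to each of the finitely many values of $m=\lfloor M/h\rfloor$.

Finally, there is an obstacle to letting $m$ grow with $\kappa$. Consider an idealized model with free local computation and real-valued messages. Protocols and adversaries may make polynomially many calls to an ideal functionality.

**Proposition 6.3.** *For every integer function $J(\kappa)\to\infty$, there is a functionality with two properties. It releases sums with Gaussian noise of variance at most $4^J$, of which an independent unit-variance part is hidden from all parties. Relative to it, io-OT does not exist.*

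The proof is in Appendix C.2. With this functionality, DP-$\mu^2$ comes within a factor $2^J$ of the trusted-server rate for any number of machines, and $J$ may grow arbitrarily slowly.

## 7. Conclusion

For a fixed set of machines, or a fixed fraction of non-colluding ones, the best private rate is determined by whether io-OT exists. If it does not, local noise with secure aggregation is optimal, whatever other cryptography is available. Two questions remain open. One is whether io-OT can be strengthened to standard OT. The other is which assumption characterizes intermediate rates when $M/h$ grows with the security parameter.

## A. Proofs of Sections 2 and 3

### A.1 Proof of Lemma 2.3

In case (a), the laws of $\mathcal M(\mathscr S)$ and $\mathcal M(\mathscr S')$ have

$$\chi^2=e^{\mathbb D_2}-1\le e^{\rho^2}-1\le4\rho^2 .$$

Cauchy–Schwarz gives the inequality for these laws with $\delta'=0$. Passing to the real views changes the expectations of $\phi/C$ and $\phi^2/C^2$ negligibly.

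In case (b), apply the definition to the test that accepts with probability $\phi_+/C$. Apply it also, with the datasets exchanged, to $\phi_-/C$. Together these give

$$\mathbb E\phi(V)-\mathbb E\phi(V')\le(e^\rho-1)\,\mathbb E|\phi(V')|+2C(\delta+\mathrm{negl}),$$

and $e^\rho-1\le2\rho$.

The negligible terms are uniform over circuits of the given size and over datasets, since we may choose the worst ones for each $\kappa$. ∎

### A.2 Proof of Lemma 3.1

**Construction.** Start with the given statistics and the constants. Close the families under the operations of part 2 and under the following operation.

Take complementary $A,B$, a statistic $b\in\mathcal C_B$, and a statistic $\tilde\pi\in\mathcal C_A$ whose values are probability vectors on the range of $b$. For each integer $t$, add to $\mathcal C_A$ a vector of Boolean functions $(\varphi_\beta)_\beta$ of $V_A$ that, for every $\kappa$, maximizes

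$$\sum_\beta\mathbb E\big[\varphi_\beta\,(\mathbb 1\{b=\beta\}-\tilde\pi(\beta))\big]\tag{1}$$

among circuits of size at most $(\kappa+1)^t$.

Countably many rounds of these operations give closed countable families. A diagonal argument gives $\mathcal I$ along which all finite joint laws converge. The limits are consistent, so they define a measure on a countable product of finite sets. Density follows from martingale convergence. This proves parts 1 and 2.

**One run.** Fix $b\in\mathcal C_B$ and let $\pi(\beta)=\mathbb P[b=\beta\mid\mathcal F_A]$ in the limit. Given $\zeta>0$, choose a probability-vector statistic $\tilde\pi\in\mathcal C_A$ with $\mathbb E\|\pi-\tilde\pi\|_1\le\zeta$.

For each $t$, the maximizer of (1) belongs to $\mathcal C_A$. Its value therefore converges to

$$\sum_\beta\mathbb E\big[\varphi_\beta(\pi(\beta)-\tilde\pi(\beta))\big]\le\zeta .$$

Hence (1) has limit superior at most $\zeta$ for *every* efficient $\varphi$.

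**Several runs.** For $s=1,\dots,k$ in turn, replace the argument $b_s$ of $\Phi$ by a fresh draw from $\tilde\pi_s$. Fix the other runs, their replacement draws and the coins of $\mathsf T$. The decrease in $\mathbb E\Phi$ at this step is then of the form (1), for an efficient $\varphi$. The total decrease is thus at most $k\zeta+o(1)$.

After all replacements, the expectation is at most

$$\mathbb E\max_e\sum_{\vec\beta}\Phi(\vec a,\vec\beta,e)\prod_s\tilde\pi_s(\beta_s).$$

This involves finitely many statistics, so it converges to the same expression in the limit. Replacing each $\tilde\pi_s$ there by $\pi_s$ changes it by at most $k\zeta$ in total, and gives the right side of part 3. Let $\zeta\to0$. ∎

### A.3 Proof of Lemma 3.2

**First part: an approximate eigenvector.** Let $P$ and $Q$ be the orthogonal projections $\mathbb E[\cdot\mid\mathcal F_A]$ and $\mathbb E[\cdot\mid\mathcal F_B]$. The operator $T=PQP$ on $L^2(\mathcal F_A)$ is self-adjoint, with spectrum in $[0,1]$. For $u\in L^2(\mathcal F_A)$,

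$$\|Qu-PQu\|^2=\langle u,(T-T^2)u\rangle .$$

By hypothesis $T\ne T^2$, so the spectrum contains some $r^2$ with $r\in(0,1)$.

Choose unit vectors $u_t$ with $\|Tu_t-r^2u_t\|\to0$, and put $w_t=Qu_t/r$. Then $\|w_t\|\to1$ and $\|Pw_t-ru_t\|\to0$. Since $T$ preserves means, $(1-r^2)\mathbb Eu_t\to0$, and so $\mathbb Ew_t\to0$ as well.

Approximate these vectors by statistics and standardize. For every $\gamma>0$, we obtain affine functions $u$ of some $a\in\mathcal C_A$ and $w$ of some $b\in\mathcal C_B$. They have mean $0$ and variance $1$, and

$$\|Pw-ru\|\le\gamma,\qquad\|Qu-rw\|\le\gamma.\tag{2}$$

The number $r$ does not depend on $\gamma$.

**Second part: exact Gaussians.** Let $U,W$ be standard Gaussian vectors in $\mathbb R^2$, jointly Gaussian with $\mathbb E[UW^\top]=rI$. Their density is proportional to

$$\exp\Big(-\frac{\|U\|^2+\|W\|^2}{2(1-r^2)}+\frac{r\langle U,W\rangle}{1-r^2}\Big).$$

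Let $e_0,e_1$ be the standard basis, and take $\beta\ge1$ and $0<\sigma<\frac12$. Alice's label is $v\in\{\pm1\}^2$ if $\|U-v\|_\infty\le\sigma$. Bob's label is $(c,y)$ if $\|W-\beta ye_c\|_\infty\le\sigma$. All other outcomes get the label $\bot$. Let $q_0>0$ be the probability of $E$.

At the sixteen pairs of box centers, the density is proportional to $e^{\lambda yv_c}$, where $\lambda=r\beta/(1-r^2)$. Under these weights:

- the probability that $y\neq v_c$ is $1/(1+e^{2\lambda})$;
- $c$ is uniform given $v$, since $\sum_ye^{\lambda yv_c}=2\cosh\lambda$;
- $v_{1-c}$ is uniform given $(c,y)$.

Let $\mathsf K_B(U)$ be the conditional law of Bob's label given $U$, and define $\mathsf K_A(W)$ likewise. Choose $\beta$ large and then $\sigma$ small. By continuity of the density, $\mathbb P[E,y\ne v_c]\le\eta q_0/4$. Moreover, for every guess $e$ and all accepted $U$ and $W$,

$$
\mathsf K_B(U)\{c=e\}\le(\tfrac12+\tfrac\eta4)\,\mathsf K_B(U)\{\ne\bot\},\qquad
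\mathsf K_A(W)\{v_{1-c}=e\}\le(\tfrac12+\tfrac\eta4)\,\mathsf K_A(W)\{\ne\bot\}.\tag{3}
$$

Fix these boxes and kernels, and put $\zeta=\eta q_0/8$.

**Third part: sums of copies.** Split $k$ independent copies of the limit experiment into two equal halves. On each half, sum the values of $u$ and divide by $\sqrt{k/2}$. This defines the two coordinates of $U$. Define $W$ from $w$ in the same way, and use the labels above.

We claim that, for $\gamma$ small and then $k$ large:

- **(i)** the joint law of the labels is within $\zeta$ of the Gaussian one in total variation;
- **(ii)** the law of Bob's label given $\mathcal F_A^{\otimes k}$ is within $\zeta$ of $\mathsf K_B(U)$ in expected total variation, and symmetrically for Alice.

By (2), $|\mathbb E[uw]-r|\le\gamma$, so (i) follows from the central limit theorem.

For (ii), write

$$w=ru+(Pw-ru)+(w-Pw).$$

The first term contributes $rU$ to $W$. The second has mean zero, so its normalized sum has $L^2$ norm at most $\gamma$ in each coordinate, for every $k$.

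Given $\mathcal F_A^{\otimes k}$, the copies of the third term are independent, centered and bounded. By the law of large numbers, their average conditional variance tends almost surely to $1-\|Pw\|^2$. This is within $2\gamma$ of $1-r^2>0$. Lindeberg's theorem shows that their normalized sum is conditionally asymptotically Gaussian with that variance.

Gaussian box probabilities are uniformly continuous in the mean, and in variances near $1-r^2$. This proves (ii) for Bob's label. The same argument applies to Alice's.

**Conclusion.** By (i), $q\ge q_0/2$ and $\mathbb P[E,y\ne v_c]\le\eta q_0/4+\zeta\le\eta q$. Using (ii), then (3), then (ii) again, each guessing probability in the lemma is at most

$$(\tfrac12+\tfrac\eta4)(q+\zeta)+\zeta\le(\tfrac12+\eta)q .\qquad∎$$

## B. Proofs of Section 5

To make the experiment of Section 5 efficient, generate each real variable by applying its inverse distribution function to a uniform variable, of which the parties draw only the first $\kappa$ bits. Generate the biased coins in the same way. The resulting samples can be coupled to equal the exact samples except with negligible probability. Block $i$ can compute $\Psi_i$ to any fixed accuracy except with probability $o(1)$. We may therefore calculate with the exact distributions.

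### B.1 Proof of Lemma 5.1

The learning protocol does not use $j$. Let $g_l$ be the value of $g$ when $j$ is set to $l$, and put $\vec g=(g_1,\dots,g_d)$. Then

$$\mathbb E[g\Psi_i]=\tfrac1d\,\mathbb E\langle\vec g,\psi_i\rangle,\qquad\mathbb E\|\vec g\|^2=d\,\mathbb Eg^2.$$

**First part: passing to individual samples.** Fix $l$, and condition on $\theta$ and the other coordinates of $\tau_i$. Write $t=\tau_{i,l}$, let $\mu(t)=(1+\theta_lt)/2$ be its density, and regard $\psi_{i,l}$ as a function $\psi(t)$.

The function $\Gamma(t)=\mathbb E[g_l\mid t]$ is a polynomial, since $g_l$ depends on $t$ only through the samples $z_s$ of block $i$. A sign $z$ with mean $t$ has score $(z-t)/(1-t^2)$. Hence

$$(1-t^2)\Gamma'(t)=\mathbb E\Big[g_l\sum_s\mathbb 1\{z_s\ne0\}(z_{s,l}-t)\ \Big|\ t\Big].$$

Since $\int\psi\mu=0$, integration by parts gives

$$\mathbb E[\Gamma(t)\psi(t)]=\mathbb E[\omega_l\,(1-t^2)\Gamma'(t)],\qquad\omega_l=\frac{\int_t^1\psi\mu}{(1-t^2)\mu(t)} .$$

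We check that $|\omega_l|\le4$. The numerator is at most twice the smaller tail of $\mu$ at $t$ in absolute value. By symmetry, take $\theta_l\ge0$.

- For $t\ge0$, the upper tail is at most $1-t$, and the denominator is at least $(1-t)/2$.
- For $t\le0$, the lower tail is at most $(1+t)\mu(t)$, which is at most the denominator.

Summing over $l$,

$$\mathbb E\langle\vec g,\psi_i\rangle=\sum_s\mathbb E\langle\vec g,\xi_s\rangle,\qquad\xi_{s,l}=\mathbb 1\{z_s\ne0\}\,\omega_l\,(z_{s,l}-\tau_{i,l}).\tag{4}$$

**Second part: using privacy.** Fix $s$. Let $\vec g\,'$ be computed from a run in which $z_s$ is replaced by an independent sample from the same distribution. Given $\theta$ and $\tau_i$, this vector has the law of $\vec g$ and is independent of $z_s$. Therefore

$$\mathbb E[\langle\vec g\,',\xi_s\rangle\mid z_s\ne0]=0,\qquad\mathbb E[\langle\vec g\,',\xi_s\rangle^2\mid z_s\ne0]\le16\,\mathbb E\|\vec g\|^2 .$$

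Now fix everything drawn in steps 1–3, and the replacement sample. Up to negligible rounding, $\langle\vec g,\xi_s\rangle$ is then an efficient function of the view of $\bar H_i$ in the learning protocol. It is bounded by $8d\max|g|$. Apply Lemma 2.3 and average, using Jensen's inequality:

$$\mathbb E\langle\vec g,\xi_s\rangle\le p\Big(8\rho\sqrt{d\,\mathbb Eg^2}+8d\max|g|\,\delta'\Big).$$

The sum in (4) has at most $2nM/m$ terms, and $nM\delta'\to0$. Dividing by $d$ gives

$$\mathbb E[g\Psi_i]\le\frac{16\rho\,p\,nM}{m\sqrt d}\sqrt{\mathbb Eg^2}+o(1)\le\frac{0.08}{\sqrt m}\sqrt{\mathbb Eg^2}+o(1).\qquad∎$$

### B.2 Proof of Theorem 5.2

**The excess loss.** Put $\bar\tau=\sum_i\lambda_i\tau_i$. The objective is $f(x)=-p\langle x,\bar\tau\rangle/\sqrt d$. Averaged over the random instance, the excess loss is

$$\bar{\mathcal R}=\frac p{\sqrt d}\big(\mathbb E\|\bar\tau\|-\mathbb E\langle\hat x,\bar\tau\rangle\big).$$

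Since $\mathbb E[\bar\tau\mid\theta]=\theta/3$,

$$\frac{\mathbb E\|\bar\tau\|}{\sqrt d}\ge\frac{\mathbb E\langle\operatorname{sign}\theta,\bar\tau\rangle}{d}=\frac16.$$

Next let $\Gamma(\theta_l)=\mathbb E[\hat x_l\mid\theta_l]$. The output depends on $\theta$ only through the $\tau_i$, so

$$\Gamma'(\theta_l)=\sum_i\mathbb E\Big[\hat x_l\,\frac{\tau_{i,l}}{1+\theta_l\tau_{i,l}}\ \Big|\ \theta_l\Big].$$

Integration by parts gives $\mathbb E[(1-\theta_l^2)\Gamma'(\theta_l)]=2\,\mathbb E[\theta_l\hat x_l]$. Also $\bar\tau=\theta/3+\sum_i\lambda_i(\tau_i-\theta/3)$. Together these yield

$$\mathbb E[\hat x_l\bar\tau_l]=\sum_i\mathbb E[\hat x_l\psi_{i,l}].$$

Put $Z=\sqrt d\,\hat x_j$, so that $\mathbb EZ^2\le1$. We have shown

$$\frac{\bar{\mathcal R}}p\ge\frac16-\mathbb E\Big[Z\sum_i\Psi_i\Big].\tag{5}$$

**Passing to the limit.** Suppose that $\bar{\mathcal R}<p/12$ for infinitely many $\kappa$ with $mh\le M$. For an integer $R$, let $Z_R$ be $Z$ clipped to $[-R,R]$. Apply Lemma 3.1 to this set of $\kappa$, including rounded versions of all the $\Psi_i$ and $Z_R$.

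In the limit, let $\hat\Psi_i=\mathbb E[\Psi_i\mid\mathcal F_{\bar H_i}]$. Lemma 5.1 and density give $\|\hat\Psi_i\|\le0.08/\sqrt m$. For $i\ne i'$, Corollary 4.2 gives

$$\mathbb E[\hat\Psi_i\hat\Psi_{i'}]=\mathbb E[\Psi_i\Psi_{i'}]=0 .$$

The server knows $Z_R$, and $\|Z_R\|\le1$. Therefore

$$\mathbb E\Big[Z_R\sum_i\Psi_i\Big]=\mathbb E\Big[Z_R\sum_i\hat\Psi_i\Big]\le\Big(\sum_i\|\hat\Psi_i\|^2\Big)^{1/2}\le0.08 .$$

For every $\kappa$ we have $|Z-Z_R|\le Z^2/R$. Replacing $Z$ by $Z_R$ in (5) thus changes the right side by at most $2m/R$. Letting $\kappa\to\infty$ along $\mathcal I$, and then $R\to\infty$, gives

$$\liminf_{\kappa\in\mathcal I}\ \bar{\mathcal R}/p\ge\tfrac16-0.08>\tfrac1{12},$$

a contradiction.

So for all large $\kappa$, some instance has excess loss at least $p/12$. Accounting for $GD=2$ and the rounding of $d$, the constant is $1/(4800\sqrt2)>10^{-4}$. ∎

### B.3 Proof of Theorem 5.3

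Suppose that, on an infinite set of $\kappa$, the distance is bounded away from zero for every choice of $\Lambda_\kappa$. Run the protocol on independent uniform signs $X_i$, with each machine as a block. Take a limit experiment within this set that includes the $X_i$ and the output $Y$. Let $\hat X_i=\mathbb E[X_i\mid\mathcal F_{\bar H_i}]$ and $t=\tanh(\epsilon/2)$.

For every Boolean $g\in\mathcal C_{\bar H_i}$ and each sign $s$, privacy gives

$$\mathbb E[g\,\mathbb 1\{X_i=s\}]\le e^\epsilon\,\mathbb E[g\,\mathbb 1\{X_i=-s\}].$$

Such $g$ approximate every event in $\mathcal F_{\bar H_i}$. Hence $1+s\hat X_i\le e^\epsilon(1-s\hat X_i)$, which means that $|\hat X_i|\le t$.

Since $\mathbb 1\{X_i=x_i\}=(1+x_iX_i)/2$, Corollary 4.2 yields

$$\mathbb P[Y=y\mid X=x]=\mathbb E\Big[\mathbb 1\{Y=y\}\prod_i(1+x_i\hat X_i)\Big].\tag{6}$$

For $s\in\{\pm1\}^M$, define

$$\Lambda(y\mid s)=\mathbb E\Big[\mathbb 1\{Y=y\}\prod_i(1+s_i\hat X_i/t)\Big].$$

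These numbers are nonnegative. They sum to one over $y$, because Corollary 4.2 gives $\mathbb E\prod_{i\in I}\hat X_i=\mathbb E\prod_{i\in I}X_i=0$ for nonempty $I$. Finally,

$$1+x_i\hat X_i=\sum_{s_i=\pm1}\frac{1+ts_ix_i}2\Big(1+\frac{s_i\hat X_i}t\Big),$$

and $(1+ts_ix_i)/2$ is the probability that randomized response maps $x_i$ to $s_i$.

Thus (6) is the law of $\Lambda(\mathrm{RR}_\epsilon(x))$. The distance tends to zero along $\mathcal I$, a contradiction. ∎

## C. Proofs of Section 6

### C.1 Proof of Proposition 6.1

We use two facts from Reshef and Levy (2024, Lemmas 4.1–4.2 and Theorem 5.2).

- In round $t\le n$ of DP-$\mu^2$, machine $i$ holds a vector $q_{t,i}$. Given the query points, changing one sample changes it by at most $2S$.
- The server uses only the sum of the noisy vectors. If each machine adds $\mathcal N(0,4S^2n\rho'^{-2}I)$, the excess loss is at most
$$4SD\Big(\frac1n+\frac1{\sqrt{nM}}+\frac{2\sqrt d}{\rho'n\sqrt M}\Big).$$

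Take $\rho'=\rho\sqrt h$ and reveal only the sum. The aggregator does this directly. The shuffler does it, up to negligible statistical error, by the share-and-shuffle protocol of Ishai et al. (2006).

The view of $\bar H$ can be simulated from its own data and the noisy sums over $H$. Their noise has variance at least $4S^2n/\rho^2$. Each round therefore has Rényi divergence at most $\alpha\rho^2/(2n)$, and composition gives Definition 2.2(a).

Given OT, compute each sum by the protocol of Goldreich et al. (1987), with one jointly generated noise of variance $4S^2n/\rho^2$. That protocol is secure against any semi-honest coalition, so privacy follows as before. The output has the same law as with $\rho'=\rho\sqrt M$. Given only io-OT, use this construction on its infinite set and the previous one elsewhere.

For finite precision, round the per-sample increments toward zero on a grid of width $2^{-\kappa}$, clipping them to norm $S$. Round the noises to the same grid. A sum of polynomially many rounded Gaussians is within negligible total variation of their rounded sum, so the privacy argument is unchanged. ∎

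### C.2 Proof of Proposition 6.3

In each session, the parties submit reals $x_i$. The functionality draws independent $N_l\sim\mathcal N(0,4^{J-l})$ for $l=1,\dots,J$, and announces $\sum_ix_i+\sum_lN_l$. For $l<J$, a party that later makes $\kappa^l$ private calls about the session is told $N_1,\dots,N_l$. The variable $N_J$ is never revealed. This gives the first property.

Suppose that an io-OT protocol makes at most $\kappa^t$ calls. Its parties then never learn $N_l$ for $l>t$. Take $\kappa$ large enough that $J\ge t+2$, and let $\nu$ be the variance of $\sum_{l>t}N_l$. Note that $N_{t+1}$ has variance at least $3\nu/4$.

We now remove the functionality. A session involving one party is simulated by that party. In a joint session, let $x_A,x_B$ be the sums of Alice's and Bob's inputs. They draw $N_1,\dots,N_t$ publicly. They then announce $x_A+N^A$ and $x_B+N^B$, where $N^A,N^B$ are private independent Gaussians of variance $\nu/2$. The original views retain their joint law, so correctness is preserved.

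Beyond his original view, Bob now learns $N_1,\dots,N_t$ and $N^B$ for each session. An adversary in the original model can simulate these after the protocol ends. It makes $\kappa^{t+1}$ calls per session to learn $N_1,\dots,N_{t+1}$. It then randomly splits $N_{t+1}$ into two independent Gaussians, one of variance $\nu/2$, and calls that one $N^B$. The remaining part of $\sum_{l>t}N_l$ is an independent Gaussian of variance $\nu/2$, and plays the role of $N^A$. The same simulation works for Alice.

Local computation is free in this model, so the new protocol is a statistically secure io-OT over an ordinary channel. This contradicts the classical impossibility of such a protocol. ∎
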